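# A Short Convergence Proof for Decentralized Optimization with Edge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zhang, Li and Zhao on distributed dual averaging with edge sampling. The proof compares every node with one look-ahead point and controls the total disagreement by one moment estimate. It yields the stated rate and confidence, for every norm and all nodes at once. The theorem assumes doubly stochastic combination matrices, whereas edge sampling can also produce negative self-weights. A three-node example shows that the theorem is false if that hypothesis is dropped. For negative self-weights we prove a replacement in the Euclidean norm.

## 1 Introduction

In decentralized optimization, the nodes of a network minimize the average of their local functions by exchanging messages with their neighbors. Distributed Dual Averaging (DDA) [Duchi *et al.*, 2012] is a standard method for this task. To lower its cost on dense networks, Zhang *et al.* [2019] introduced DDA-ES, which uses a random, reweighted subset of the edges in each round. Their main result (Theorem 2 there) bounds the error of each node by $\mathcal O(\log(T\sqrt n)/\sqrt{T(1-\kappa)})$ with probability $1-1/(T^2n)$, where $1-\kappa$ is the mean-square spectral gap of the sampled network.

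The simplest earlier route to this bound that we know is the analysis of random communication in [Duchi *et al.*, 2012, Theorem 3]. It proves a regret bound for centralized dual averaging, splits the network error at a mixing time, and takes a union bound over rounds and nodes. In this paper we replace these steps by a telescoping sum and a geometric series (Table 1). The whole proof is in Sections 2 and 3.1. Section 4 treats the separate question of negative self-weights.

| | Separate regret term | Mixing-time split | Union bound | $\log T$ factor at fixed confidence |
|---|---|---|---|---|
| [Duchi *et al.*, 2012] | yes | yes | yes | yes |
| Theorem 1 below | no | no | no | no |

Table 1: Proof comparison.

**Related Works:** Zhang *et al.* defer their proof to a supplement, which we have not seen, so our comparison is with [Duchi *et al.*, 2012]. From the latter we keep the averaged dual variable and the expansion into matrix products. The stability of the projection goes back to [Nesterov, 2009], mean-square contraction to [Boyd *et al.*, 2006], and the look-ahead argument is the "be-the-leader" induction of [Kalai and Vempala, 2005]. Later analyses of dual averaging on random networks [Colin *et al.*, 2016; Liu *et al.*, 2021] give bounds in expectation for other algorithms. Taking a moment of logarithmic order is a standard device. Higher moments of gossip errors are studied through tensor powers in [Gerencsér, 2021], while we need only the second moment and boundedness.

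Section 4 draws on three further known ideas. These are heavy tails caused by random multipliers [Kesten, 1973; Wang and Elia, 2012], second-moment recursions for random links [Patterson *et al.*, 2010], and the splitting of a dependent sum into residue classes [Hoeffding, 1963].

**Notations:** $\|\cdot\|$ is a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The standard basis of $\mathbb R^n$ is $\mathbf e_1,\dots,\mathbf e_n$, the all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/n$. A bar denotes an average over the nodes. Logarithms are natural unless a base is shown.

## 2 Decentralized Optimization with Edge Sampling

### 2.1 Distributed Dual Averaging (DDA)

A network of $n\ge2$ nodes minimizes $f=\frac1n\sum_i f_i$ over a closed convex set $\Omega\subseteq\mathbb R^d$ containing $\mathbf 0$. We spell out the standing assumptions, including those that Zhang *et al.* inherit from [Duchi *et al.*, 2012].

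**Assumption 1.** *Each $f_i$ is convex and $L$-Lipschitz on $\Omega$, with subgradients chosen by a fixed rule and of dual norm at most $L$. The proximal function $\psi$ is continuous, non-negative and 1-strongly convex on $\Omega$ with respect to $\|\cdot\|$. Moreover $\psi(\mathbf 0)=0$, and the minimizer $\mathbf w^*$ satisfies $\psi(\mathbf w^*)\le R^2$.*

**Assumption 2.** *The combination matrix $A=(a_{i,j})$ is symmetric, irreducible and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$.*

Given combination matrices $B(t)=(b^t_{i,j})$, the nodes start from $\mathbf z_i^1=\mathbf w_i^1=\mathbf 0$, take $\mathbf g_i^t\in\partial f_i(\mathbf w_i^t)$, and update

$$\mathbf z_i^{t+1}=\sum_j b_{i,j}^t\mathbf z_j^t+\mathbf g_i^t,\qquad \mathbf w_i^{t+1}=\Pi(\mathbf z_i^{t+1},\eta_t),\tag{1}$$

where $\Pi(\mathbf z,\eta)=\arg\min_{\mathbf w\in\Omega}\{\langle\mathbf z,\mathbf w\rangle+\psi(\mathbf w)/\eta\}$. The running average of node $i$ is $\hat{\mathbf w}_i^T=\frac1T\sum_{t=1}^T\mathbf w_i^t$.

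### 2.2 Edge Sampling (DDA-ES)

For an edge $e=\{i,j\}$ of weight $a_e=a_{i,j}>0$, put $\mathbf v_e=\mathbf e_i-\mathbf e_j$, so that $A=I-\sum_e a_e\mathbf v_e\mathbf v_e^\top$. Given a sampling parameter $z\ge0$, DDA-ES uses

$$B(t)=I-\sum_e b_e^t\,\mathbf v_e\mathbf v_e^\top,\qquad b_e^t=\begin{cases}a_e+z&\text{with probability }a_e/(a_e+z),\\0&\text{otherwise,}\end{cases}$$

with all $b_e^t$ independent. Each $B(t)$ is symmetric, and its rows and columns sum to one.

The weight $b_e^t$ has mean $a_e$ and variance $za_e$, and $(\mathbf v_e\mathbf v_e^\top)^2=2\mathbf v_e\mathbf v_e^\top$. Hence $\mathbb E[B(t)^2]=A^2+2z(I-A)$. A convex function on $[\lambda_n,\lambda_2]$ is largest at an endpoint, so

$$\mathbb E\|\mathbf u^\top B(t)\|_2^2\le\kappa\|\mathbf u\|_2^2\quad\text{for }\mathbf u\perp\mathbf 1,\qquad \kappa=\kappa(z):=\max_{\lambda\in\{\lambda_2,\lambda_n\}}(\lambda^2-2z\lambda+2z).\tag{2}$$

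Write $\gamma=1-\kappa$. The prescribed step size presupposes $\gamma>0$, which we assume throughout. For any proportionality constant $\alpha>0$, set

$$\eta_t=\frac{\alpha R\sqrt\gamma}{L\sqrt t},\quad \eta_0=\eta_1,\qquad\text{so that}\qquad H:=\sum_{t=1}^T\eta_{t-1}\le\frac{2\alpha R\sqrt{\gamma T}}{L}.\tag{3}$$

**Remark:** The theorem of Zhang *et al.* is stated for doubly stochastic $B(t)$, which includes non-negativity of the entries. This holds surely if and only if $z\deg(i)\le a_{i,i}$ for all $i$. They note that $b^t_{i,i}$ can be negative, and they also apply their bound under the sole condition

$$0\le z\le\min_{a_{i,j}\ne0}\frac{[A^2]_{i,j}}{2a_{i,j}}.\tag{4}$$

Section 3 proves the theorem as stated, without using (4). Section 4 examines the wider use.

## 3 Convergence Analysis

### 3.1 Convergence Rate

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, the matrices $B(t)$ are doubly stochastic, and the step size is (3). For all $T\ge1$ and $0<\delta\le1/n$, with probability at least $1-\delta$,*

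$$\max_i f(\hat{\mathbf w}_i^T)-f(\mathbf w^*)\le\Big(\frac1\alpha+96\alpha\log_2\frac1\delta\Big)\frac{RL}{\sqrt{\gamma T}}.\tag{5}$$

*In particular, Theorem 2 of [Zhang et al., 2019] holds with $c=3(1/\alpha+96\alpha)$: with probability at least $1-1/(T^2n)$, every node $i$ satisfies*

$$f(\hat{\mathbf w}_i^T)-f(\mathbf w^*)\le c\,\frac{RL}{\sqrt T}\,\frac{\log(T\sqrt n)}{\sqrt{1-\kappa(z)}}.\tag{6}$$

**Proof:** *Step 1: look one gradient ahead.* The columns of $B(t)$ sum to one, so $\bar{\mathbf z}^{t+1}=\bar{\mathbf z}^t+\bar{\mathbf g}^t$. Define

$$\mathbf y^t=\Pi(\bar{\mathbf z}^{t+1},\eta_{t-1}),\qquad r_j^t=\|\mathbf w_j^t-\mathbf y^t\|,\qquad \rho_j=\sum_{t=1}^T r_j^t.$$

Let $m_t$ be the minimum value in the definition of $\mathbf y^t$, and let $m_0=0$. Since $\psi\ge0$ and the step sizes do not increase,

$$m_t-\langle\bar{\mathbf g}^t,\mathbf y^t\rangle=\langle\bar{\mathbf z}^t,\mathbf y^t\rangle+\psi(\mathbf y^t)/\eta_{t-1}\ge m_{t-1}.$$

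Summing over $t$ and using $m_T\le\langle\bar{\mathbf z}^{T+1},\mathbf w^*\rangle+R^2/\eta_T$ gives $\sum_t\langle\bar{\mathbf g}^t,\mathbf y^t-\mathbf w^*\rangle\le R^2/\eta_T$. By Assumption 1,

$$f_j(\mathbf w_i^t)-f_j(\mathbf w^*)\le L(r_i^t+r_j^t)+\langle\mathbf g_j^t,\mathbf w_j^t-\mathbf w^*\rangle\le L(r_i^t+2r_j^t)+\langle\mathbf g_j^t,\mathbf y^t-\mathbf w^*\rangle.$$

Averaging over $j$ and $t$, and using the convexity of $f$, we obtain

$$f(\hat{\mathbf w}_i^T)-f(\mathbf w^*)\le\frac{RL}{\alpha\sqrt{\gamma T}}+\frac LT\Big(\rho_i+\frac2n\sum_j\rho_j\Big).\tag{7}$$

*Step 2: unroll the recursion.* The points $\mathbf w_j^t$ and $\mathbf y^t$ minimize $(1/\eta_{t-1})$-strongly convex objectives that differ by a linear term. Evaluating each objective at the other minimizer and adding gives $(r_j^t)^2/\eta_{t-1}\le\langle\mathbf z_j^t-\bar{\mathbf z}^{t+1},\mathbf y^t-\mathbf w_j^t\rangle$. Thus $r_j^t\le\eta_{t-1}(L+\|\mathbf z_j^t-\bar{\mathbf z}^t\|_*)$.

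Let $G^t$ be the matrix with rows $\mathbf g_1^t,\dots,\mathbf g_n^t$. Put $P_{t,k}=(I-J)B(t-1)\cdots B(t-k)$, with $P_{t,0}=I-J$. Unrolling (1) yields

$$r_j^t\le\eta_{t-1}\Big(L+\sum_{k=0}^{t-2}\|\mathbf e_j^\top P_{t,k}G^{t-k-1}\|_*\Big).\tag{8}$$

Let $X_{t,k}$ be the largest $\ell_1$ norm of a row of $P_{t,k}$. Then for all $j$ at once,

$$\rho_j\le LS,\qquad S:=\sum_{t=1}^T\eta_{t-1}\Big(1+\sum_{k=0}^{t-2}X_{t,k}\Big).$$

*Step 3: take one moment.* Each row of $P_{t,k}=B(t-1)\cdots B(t-k)-J$ is a difference of two probability vectors, so $X_{t,k}\le2$. By independence and $k$ applications of (2), each row has expected squared $\ell_2$ norm at most $\kappa^k$. Applying Cauchy–Schwarz and summing over the rows gives $\mathbb EX_{t,k}^2\le n^2\kappa^k$.

Take $q=2\log_2(1/\delta)$, so that $q\ge2$ and $n^2\le2^q$. Then

$$\mathbb EX_{t,k}^q\le2^{q-2}\,\mathbb EX_{t,k}^2\le4^q\kappa^k.$$

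Minkowski's inequality and $\kappa^{1/q}\le1-\gamma/q$ now give

$$(\mathbb ES^q)^{1/q}\le H\Big(1+4\sum_{k\ge0}\kappa^{k/q}\Big)\le\frac{5qH}{\gamma}.$$

By Markov's inequality, $S\le8qH/\gamma$ except with probability at most $(5/8)^q\le2^{-q/2}=\delta$. Substituting in (7) and using (3) proves (5). For (6), take $\delta=1/(T^2n)$ and note that $1\le\log_2(T^2n)\le3\log(T\sqrt n)$. ∎

### 3.2 Proof Comparison

Duchi *et al.* compare the nodes with $\Pi(\bar{\mathbf z}^t,\eta_{t-1})$, whose regret needs its own analysis. The point $\mathbf y^t$ has already seen the current gradient, so its regret telescopes. The price is the single term $L$ in (8), and strong convexity enters only one estimate.

The bounds $X_{t,k}\le2$ and $\mathbb EX_{t,k}^2\le n^2\kappa^k$ are useful for small and large $k$ respectively. The earlier argument treats the two ranges separately and then intersects events over all rounds and nodes. Multiplying the two bounds covers every $k$ in one line, and only the single random variable $S$ needs a tail estimate. This is also why (5) has no $\log T$ factor.

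## 4 Edge Sampling with Negative Self-Weights

We now drop the hypothesis that $B(t)$ is non-negative. It was used only for $X_{t,k}\le2$, so (2), (7) and (8) remain valid.

### 4.1 Failure of the High-Probability Bound

**Proposition 2.** *There is an instance with $n=3$ that satisfies Assumptions 1 and 2, condition (4) and $\kappa<1$, and has the following property. For any $\alpha,c>0$ and all sufficiently large $T$, inequality (6) fails at node 1 with probability at least $1/T^2>1/(T^2n)$.*

**Proof:** Take the triangle with $a_{i,j}=1/2$ for $i\ne j$ and $a_{i,i}=0$, and let $z=0.24$. Condition (4) reads $0\le z\le1/4$, and $\lambda_2=\lambda_3=-1/2$ gives $\kappa=0.97$. Each edge is sampled with probability $1/1.48$ and then has weight $0.74$.

Let $\Omega=[-1,\infty)$, $\psi(w)=w^2/2$, $f_1(w)=3w$ and $f_2=f_3=0$. Then $f(w)=w$, $w^*=-1$, $L=3$, $R^2=1/2$ and $\bar z^{t+1}=t$.

Put $x_t=z_1^{t+1}-t$, so $x_0=0$. If both edges at node 1 are sampled in round $t$, then $z_1^{t+1}=z_1^t-2.22(z_1^t-\bar z^t)+3$, that is, $x_t=-1.22\,x_{t-1}+2$.

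Let $m$ be the largest even integer with $1.48^m\le T$. With probability $1.48^{-2m}\ge1/T^2$, both edges are sampled in all of the first $m$ rounds. On that event $x_m=-(1.22^m-1)/1.11$. Since $w_1^t+1\ge0$ for all $t$, and $m<T$ for large $T$,

$$f(\hat w_1^T)-f(w^*)=\frac1T\sum_{t=1}^T(w_1^t+1)\ge\frac{w_1^{m+1}}T\ge\frac{\eta_m}{T}\Big(\frac{1.22^m-1}{1.11}-m\Big).$$

The right side has order $T^{\beta-1}/\sqrt{\log T}$, where $\beta=\log1.22/\log1.48$. As $1.22^2=1.4884>1.48$, we have $\beta>1/2$. The error therefore eventually exceeds every constant multiple of $\log T/\sqrt T$. ∎

### 4.2 Convergence Rate in the Euclidean Norm

Condition (4) alone therefore cannot give (6). In the Euclidean norm the rate survives in expectation, and with high probability on bounded domains.

By (2), $(1-\lambda_n)(1+\lambda_n-2z)\ge\gamma>0$. Hence $I+A$ is positive definite and

$$\theta:=\frac{2z}{1+\lambda_n}<1.$$

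**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with the Euclidean norm and the step size is (3). The matrices $B(t)$ may have negative entries. Put*

$$\ell=\log(2T^2n^2),\qquad\epsilon=\frac{\ell}{\sqrt{\gamma T}},\qquad C=\frac1\alpha+\frac{240\alpha}{\sqrt{1-\theta}}.$$

*(a) Every node satisfies $\mathbb Ef(\hat{\mathbf w}_i^T)-f(\mathbf w^*)\le CRL\epsilon$.*

*(b) If $\Omega$ has diameter at most $D$, where $D>0$, then with probability at least $1-1/(T^2n)$,*

$$\max_i f(\hat{\mathbf w}_i^T)-f(\mathbf w^*)\le CRL\epsilon+12DL\min\{1,\epsilon^2\}.$$

**Proof:** *Step 1: a substitute for non-negativity.* Let $M=4L^2/(1-\theta)$ and $Q=z(I+A)^{-1}$. Fix a matrix $G$ whose rows have norm at most $L$, and put $G_k=B(k)\cdots B(1)G$. We claim that

$$\mathbb E\|\mathbf u^\top G_k\|_2^2\le L^2\|\mathbf u\|_1^2+M\mathbf u^\top Q\mathbf u\qquad\text{for all }\mathbf u\in\mathbb R^n.\tag{9}$$

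If $\|\mathbf u\|_1\le2$ and $\|\mathbf u\|_2^2\le2$, the right side is at most $4L^2+\theta M=M$. This covers $\mathbf u=\mathbf v_e$ and $\mathbf u=\mathbf e_j-\mathbf 1/n$.

The claim is clear for $k=0$. If it holds for $k$, then by independence of the edge weights and $\|A\mathbf u\|_1\le\|\mathbf u\|_1$,

$$\begin{aligned}\mathbb E\|\mathbf u^\top G_{k+1}\|_2^2&=\mathbb E\|(A\mathbf u)^\top G_k\|_2^2+\sum_e za_e(\mathbf u^\top\mathbf v_e)^2\,\mathbb E\|\mathbf v_e^\top G_k\|_2^2\\&\le L^2\|\mathbf u\|_1^2+M\mathbf u^\top\big(AQA+z(I-A)\big)\mathbf u.\end{aligned}$$

Since $AQA+z(I-A)=Q$, this proves (9).

*Step 2: expectation.* Let $\mathcal F_s$ be generated by $B(1),\dots,B(s)$, and be trivial for $s\le0$. Fix $j$ and write $V_{t,k}=\|\mathbf e_j^\top P_{t,k}G^{t-k-1}\|_2$. The matrix $G^{t-k-1}$ is $\mathcal F_{t-k-1}$-measurable, and $P_{t,k}$ is independent of $\mathcal F_{t-k-1}$. So (9) and (2) give

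$$\mathbb E[V_{t,k}^2\mid\mathcal F_{t-k-1}]\le\min\{M,\;nL^2\kappa^k\}.$$

Set $K=\lceil3\ell/\gamma\rceil\le4\ell/\gamma$ and $\Lambda=K\sqrt M$. Write (8) as $r_j^t\le\eta_{t-1}(U_t+Y_t)$, where $Y_t$ collects the terms with $k\ge K$. Then

$$\mathbb E[U_t\mid\mathcal F_{t-K}]\le L+K\sqrt M\le2\Lambda,\qquad \mathbb EY_t\le\frac{L\sqrt n\,\kappa^{K/2}}{1-\sqrt\kappa}\le\frac{2L}{\gamma}e^{-\ell}\le\Lambda e^{-\ell}.\tag{10}$$

Hence $\mathbb E\rho_j\le3\Lambda H$. By (3),

$$\frac{L\Lambda H}{T}\le\frac{16\alpha RL\epsilon}{\sqrt{1-\theta}},\tag{11}$$

and (a) follows from (7).

*Step 3: concentration.* Put $\xi_t=\min\{1,\eta_{t-1}U_t/D\}$ and $\mu_t=4\Lambda\eta_{t-1}/D$. Since $r_j^t\le D$, we have $r_j^t\le D\xi_t+\eta_{t-1}Y_t$. The inequality $e^x\le1+2x$ on $[0,1]$ and (10) give $\mathbb E[e^{\xi_t-\mu_t}\mid\mathcal F_{t-K}]\le1$.

Each $\xi_t$ is $\mathcal F_t$-measurable. Successive conditioning thus gives $\mathbb E\exp\sum_t(\xi_t-\mu_t)\le1$ when $t\le T$ runs over one residue class modulo $K$. Averaging over the $K$ classes and using the convexity of the exponential,

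$$\mathbb E\exp\Big(\frac1K\sum_{t=1}^T(\xi_t-\mu_t)\Big)\le1.$$

By Markov's inequality, each of the bounds $\sum_t(\xi_t-\mu_t)\le K\ell$ and $\sum_t\eta_{t-1}Y_t\le\Lambda H$ fails with probability at most $e^{-\ell}$. Therefore $\rho_j\le5\Lambda H+DK\ell$ for all $j$, except with probability at most $2ne^{-\ell}=1/(T^2n)$. On this event, (7) and (11) bound the error by $CRL\epsilon+12DL\epsilon^2$. The error is also never more than $DL$, which proves (b). ∎

**Remark:** We have $\ell\le6\log(T\sqrt n)$ and $\min\{1,\epsilon^2\}\le\epsilon$. If $\psi\le R^2$ on all of $\Omega$, strong convexity allows $D=2\sqrt2R$. In that case (b) gives (6) whenever $\theta\le1/2$, with $c$ depending only on $\alpha$.

The range $\theta\le1/2$ contains the main example of Zhang *et al.*, namely $A=J$ with sampling rate $4/(n+2)$. On any network it is reached by halving $z$, which at most doubles the expected communication and does not reduce $\gamma$. We do not settle whether the factor $(1-\theta)^{-1/2}$ or the Euclidean norm is necessary in Theorem 3.

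## 5 Conclusion

The convergence theorem for DDA-ES follows from a look-ahead comparison and one moment estimate, with explicit constants and for all nodes simultaneously. Its double-stochasticity hypothesis cannot be replaced by condition (4). With negative self-weights and the Euclidean norm, the same rate holds in expectation and, on bounded domains, with high probability, with the dependence on $\theta$ and $D$ given in Theorem 3.
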